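\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large \textbf{The best rate of normal convergence over all polynomial\\[3pt] variations of a stationary Gaussian process}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent \textbf{Abstract:} We ask how fast a polynomial variation of a stationary Gaussian sequence can become normal, when the even polynomial may be chosen freely but must remain sensitive to the variance. For fractional Gaussian noise and the sampled fractional Ornstein-Uhlenbeck process with $H<2/3$, $H\notin\{1/4,1/2\}$, the best rate in total variation is exactly $n^{6H-9/2}$, whereas the quadratic variation gives $n^{-1/2}$. At $H=1/4$ one can do better, and when the covariance decays exponentially every power of $n$ can be reached. The rate $n^{6H-9/2}$ can be had with an arbitrarily small loss of efficiency if and only if $H\geq 7/12$.

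\section{Introduction}

A simple way to estimate the variance of a stationary Gaussian sequence, or a drift parameter which determines that variance, is to average an even polynomial of the observations. The speed at which such an average becomes normal has been studied at length for a given polynomial, with the Berry-Esseen order $n^{-1/2}$ as the usual target. In this article the polynomial is the unknown. We show that the best attainable speed can be much faster than $n^{-1/2}$, and that it depends on the memory of the sequence even when this memory is short.

\subsection{Context and main ideas}

Asymptotic normality of polynomial variations comes from the Breuer-Major theorem \cite{BM}. The following quantitative results are the closest to ours. We describe them for sequences with the memory of fractional Gaussian noise (fGn) of Hurst index $H$.

\begin{itemize}
\item In a fixed Wiener chaos, the third and fourth cumulants determine the rate in total variation (TV) \cite{BBNP,NP}. For the quadratic variation this rate is $n^{-1/2}$ if $H<2/3$, and $n^{6H-9/2}$ if $2/3<H<3/4$; see also \cite{NV}. Odd Hermite variations can reach $1/n$ by symmetry, but their mean does not depend on the variance.

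\item Es-Sebaiy and Viens \cite{EV} use general even polynomials as estimators. They obtain the bound $n^{-1/4}$ for $H<5/8$, and they use finite differences to bring the quadratic case to the rate $n^{-1/2}$ for all $H$. They also discuss how the choice of polynomial affects the constants in their bounds, without reaching a general rule. Our question comes from that discussion.

\item Nualart and Zhou \cite{NZ} extend the upper bounds of the quadratic case to smooth functions of Hermite rank two. Less regular functions are treated in \cite{NPY,NNP}. None of these bounds is smaller than $n^{-1/2}$.

\item Edgeworth expansions of every order hold in TV on a Wiener chaos \cite{MPS} and on finite sums of chaoses \cite{Man}. They reduce the rate to the size of the cumulants, but do not say how small the cumulants can be made.
\end{itemize}

For independent summands it is classical that matching Gaussian moments improves the rate \cite{Pet}. Under dependence, each cumulant of a partial sum contains several powers of $n$, and all must be controlled through one polynomial in one variable. We proceed as follows.

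\begin{itemize}
\item Each cumulant has up to three leading coefficients, and we show that they are continuous in the $L^p$ norm of the function being summed. The proof expands in small correlations, as in \cite{Taq}, and exploits graphs without bridges, as in \cite{AGLS}.

\item We first cancel these coefficients for a randomized statistic, where Brillinger's formula \cite{Bri} makes the equations triangular. We then replace the randomization by fast oscillations, approximate by polynomials, and restore exact cancellation with Brouwer's theorem.

\item One term of the third cumulant is proportional to the cube of the second Hermite coefficient, so it cannot be cancelled. It gives the lower bound.
\end{itemize}

\subsection{Summary of results}

Let $Z$ be a centered stationary Gaussian sequence with unit variance. Let $\mathcal P$ be the set of even polynomials whose second Hermite coefficient is not zero. Denote by $\Delta_n(f)$ the TV distance between the standardized sum $\sum_{i<n}f(Z_i)$ and the standard normal law. In the first three points below, $Z$ is fGn or the sampled stationary fractional Ornstein-Uhlenbeck (fOU) process, with $0<H<2/3$ and $H\neq1/2$.

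\begin{itemize}
\item If $H\neq 1/4$, some $f\in\mathcal P$ satisfies $\Delta_n(f)\asymp n^{6H-9/2}$, and no $f\in\mathcal P$ does better (Theorem \ref{optimal}). The exponent known for $H>2/3$ thus remains the true barrier below $2/3$. For instance, the best rate at $H=1/3$ is $n^{-5/2}$.

\item The index $H=1/4$ is a real exception: some $f\in\mathcal P$ has $\Delta_n(f)=o(n^{-3})$.

\item In each even degree $q\geq4$ there is a polynomial with $\Delta_n(f)=O(n^{-1}+n^{6H-9/2})$, and its loss of efficiency relative to the quadratic variation is $O(\sqrt q\,2^{-q})$. Any rate $o(1/n)$ forces a loss which is bounded away from zero, whatever the degree (Theorem \ref{tradeoff}).

\item If the covariance of $Z$ decays exponentially, then for every $A$ some $f\in\mathcal P$ has $\Delta_n(f)=O(n^{-A})$ (Theorem \ref{short}). For fGn and fOU with any $H\in(0,1)$, the rate $n^{4H-7/2-4p}$ is attainable after $p\geq1$ finite differences (Corollary \ref{diff}).
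\end{itemize}

Section \ref{elements} recalls the classical tools we need. Section \ref{cumulants} analyzes the cumulants and relates them to the TV distance. Section \ref{optimizing} contains the main theorems, and Section \ref{applications} applies them. Two technical propositions are proved in the Appendix.

\section{Elements of Gaussian analysis\label{elements}}

Let $N$ be a standard normal variable, $\gamma$ its law, and $\|\cdot\|_p$ the norm of $L^p(\gamma)$. For $p<\infty$, even polynomials are dense among the even functions of $L^p(\gamma)$. We write $H_k$ for the monic Hermite polynomials and $c_k(f)=E[f(N)H_k(N)]/k!$.

The joint cumulant $\kappa(X_1,\dots,X_m)$ is multilinear. For $m\geq2$ it is unchanged by adding constants, and it vanishes if its arguments split into two independent groups. We set $\kappa_m(X)=\kappa(X,\dots,X)$. Four standard facts will be used.

\begin{itemize}
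\item \emph{Diagram formula} \cite{PT}. Let $X_1,\dots,X_m$ be jointly Gaussian and standard, and attach $k_j\geq1$ half-edges to vertex $j$. Then $\kappa(H_{k_1}(X_1),\dots,H_{k_m}(X_m))$ is the sum of $\prod_{\text{edges }ij}E[X_iX_j]$ over the pairings of half-edges which form a connected multigraph without loops.

\item \emph{Hypercontractivity} \cite{Jan}. For $0<\tau<1$ let $T_\tau F(y)=E[F(\sqrt{1-\tau}\,y+\sqrt\tau N)]$. Then $\|T_\tau F\|_s\leq\|F\|_{\tau+(1-\tau)s}$ for $s\geq1$.

\item \emph{Brillinger's formula} \cite{Bri}. With $\pi$ running over the partitions of $\{1,\dots,m\}$,
\[
\kappa(X_1,\dots,X_m)=\sum_\pi\kappa\big(\kappa(X_j,\,j\in B\mid\mathcal G),\ B\in\pi\big).
\]

\item \emph{Van der Corput's lemma} \cite[Chapter VIII]{Ste}. If $P$ is a real polynomial of degree $q\geq2$ with leading coefficient $\lambda$, then $|Ee^{isP(N)}|\leq C_q|\lambda s|^{-1/q}$.
\end{itemize}

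\section{Cumulants of polynomial variations\label{cumulants}}

\subsection{Notation and the question}

Let $(Z_k)_{k\in\mathbb Z}$ be centered, stationary and Gaussian, with covariance $\rho$ and $\rho(0)=1$. Throughout Sections \ref{cumulants} and \ref{optimizing} and the Appendix we assume two conditions.

\begin{itemize}
\item[(D)] For some $\alpha>2/3$ with $\alpha\neq1$, we have $|\rho(k)|\leq Cw(k)$, where $w(k):=(1+|k|)^{-\alpha}$.
\item[(S)] There is a non-zero real polynomial $\beta(z)=\sum_{j=0}^{\nu}\beta_jz^j$ such that the spectral density $\hat\rho(\lambda)=\sum_k\rho(k)e^{ik\lambda}$ satisfies $\hat\rho(\lambda)\geq|\beta(e^{i\lambda})|^2$ almost everywhere.
\end{itemize}

The sharp results use a third condition, which will always be stated explicitly.

\begin{itemize}
\item[(R)] $\alpha<2$, and $\rho(k)=c_\rho k^{-\alpha}+O(k^{-\alpha-1})$ as $k\to\infty$, with $c_\rho\neq0$.
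\end{itemize}

In the fractional models $\alpha=2-2H$. For a non-constant even polynomial $f$, set
\[
S_n(f)=\sum_{i=0}^{n-1}f(Z_i),\qquad F_{f,n}=\frac{S_n(f)-ES_n(f)}{\sqrt{\Var S_n(f)}},\qquad \Delta_n(f)=d_{TV}(F_{f,n},N).
\]
Then $n^{-1}\Var S_n(f)$ lies between $\Var f(N)$ and its limit
\[
u_f=\sum_{k\geq2}k!\,c_k(f)^2\sum_{j\in\mathbb Z}\rho(j)^k.
\]

The derivative of $v\mapsto Ef(\sqrt vN)$ at $v=1$ is $c_2(f)$. The method of moments therefore gives, locally, a $\sqrt n$-consistent estimator of the variance when $c_2(f)\neq0$, that is, when $f\in\mathcal P$. Its asymptotic variance is $u_f/c_2(f)^2$, so its efficiency relative to the quadratic variation is
\[
\eff(f):=c_2(f)^2\,u_{H_2}/u_f\in(0,1].
\]
Our question is how fast $\Delta_n(f)$ can decay for a fixed $f\in\mathcal P$.

\subsection{Leading coefficients}

For even functions $f_1,\dots,f_m\in L^m(\gamma)$ and an integer $r\geq0$, define
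\[
K(f_1,\dots,f_m;r)=\sum_{x\in\mathbb Z^m:\ \min x=0,\ \max x=r}\kappa\big(f_1(Z_{x_1}),\dots,f_m(Z_{x_m})\big).
\]
We write $K_m(f;r)$ when all the $f_j$ equal $f$. By stationarity,
\begin{equation}
\kappa_m(S_n(f))=\sum_{r=0}^{n-1}(n-r)K_m(f;r).\label{diam}
\end{equation}
The next estimates involve no derivatives of the $f_j$. This matters because we will apply them to rapidly oscillating functions.

\begin{proposition}\label{kernel}
Let $m\geq2$. There exist $p\in(m-1,m)$ and $C$, depending only on $m$, $\rho$ and $\alpha$, such that the following holds for all $r\geq1$, with $\Pi=\prod_j\|f_j\|_p$.

(1) $|K(f_1,\dots,f_m;r)|$ is at most $C\Pi\,r^{m(1-\alpha)-2}$ if $\alpha<1$, and at most $C\Pi\,r^{-2\alpha}$ if $\alpha>1$.

(2) If $\alpha>1$ and (R) holds, there is a number $d(f_1,\dots,f_m)$, bounded by $C\Pi$, such that
\[
\big|K(f_1,\dots,f_m;r)-d(f_1,\dots,f_m)\rho(r)^2\big|\leq C\Pi\,r^{1-3\alpha}.
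\]
\end{proposition}

\begin{proof}
This is proved in Section \ref{proofkernel}.
\end{proof}

By H\"older's inequality, $|K(f_1,\dots,f_m;0)|\leq C\prod_j\|f_j\|_m$. Hence
\[
a=\sum_{r\geq0}K(\,\cdot\,;r),\qquad b=\sum_{r\geq0}rK(\,\cdot\,;r),\qquad d=\lim_{r\to\infty}\frac{K(\,\cdot\,;r)}{\rho(r)^2}
\]
are bounded symmetric $m$-linear forms on the even functions of $L^m(\gamma)$. The form $a$ is defined when $m(1-\alpha)<1$, the form $b$ when $\alpha>1$, and the form $d$ when $\alpha>1$ and (R) holds. For $m=1$ we have $a(f)=Ef(N)$ and $b(f)=d(f)=0$. We write $a_m(f)$, $b_m(f)$, $d_m(f)$ for the values at $(f,\dots,f)$.

\begin{corollary}\label{expansion}
Let $f$ be an even polynomial and $m\geq3$.

(1) Let $\alpha<1$. If $m(1-\alpha)<1$, then $\kappa_m(S_n(f))=a_m(f)n+O(n^{m(1-\alpha)})$. Otherwise $\kappa_m(S_n(f))=O(n^{m(1-\alpha)}\log n)$.

(2) Let $\alpha>1$. Then $\kappa_m(S_n(f))=a_m(f)n-b_m(f)+O(n^{2-2\alpha})$. Under (R), the remainder equals $d_m(f)\Theta_n+O(n^{3-3\alpha})$, where $\Theta_n:=\sum_{r>n}(r-n)\rho(r)^2\asymp n^{2-2\alpha}$.
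\end{corollary}

\begin{proof}
When the coefficients involved are defined, (\ref{diam}) can be rewritten as
\begin{equation}
\kappa_m(S_n(f))=a_m(f)n-\sum_r\min(r,n)K_m(f;r)=a_m(f)n-b_m(f)+\sum_{r>n}(r-n)K_m(f;r).\label{diam2}
\end{equation}
Insert the bounds of Proposition \ref{kernel} in (\ref{diam}) or (\ref{diam2}).
\end{proof}

\subsection{The third cumulant}

For $m=3$ we need the remainder exactly. Set
\[
J_\alpha=\frac{\Gamma(1-\alpha)^2}{\Gamma(2-2\alpha)},\qquad A_\rho=\frac{48\,c_\rho^3\,J_\alpha}{(3\alpha-2)(3\alpha-3)}.
\]
On $(2/3,2)\setminus\{1\}$, the function $J_\alpha$ vanishes only at $\alpha=3/2$, where its denominator has a pole.

\begin{proposition}\label{third}
Assume (R) and let $f$ be an even polynomial. Then
\[
\kappa_3(S_n(f))=a_3(f)n-b_3(f)+d_3(f)\Theta_n+\big(A_\rho\,c_2(f)^3+o(1)\big)n^{3-3\alpha},
\]
where the terms in $b_3$ and $d_3$ are omitted if $\alpha<1$.
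\end{proposition}

\begin{proof}
Let $k(j,r)=\kappa(f(Z_0),f(Z_j),f(Z_r))$. By the diagram formula, $k(j,r)$ is a finite linear combination of the monomials $\rho(j)^{i}\rho(r-j)^{l}\rho(r)^{l'}$ for which $i+l$, $i+l'$ and $l+l'$ are even and positive. The coefficient for $(i,l,l')=(1,1,1)$ is $8c_2(f)^3$. Counting orderings and using $k(j,r)=k(r-j,r)$, we get
\[
K_3(f;r)=12\sideset{}{'}\sum_{0\leq j\leq r/2}k(j,r)+O(r^{-3\alpha}),
\]
where the prime gives weight $1/2$ to $j=0$.

A monomial with $l+l'\geq4$ contributes $O(r^{1-4\alpha})$. If $l+l'=2$ and $i\geq2$, we use $\rho(r-j)=\rho(r)(1+O((1+j)/r))$. The contribution is then a constant times $\rho(r)^2$, plus $O(r^{-2\alpha-1}+r^{1-4\alpha})$. All these errors are $o(r^{1-3\alpha})$, since $\alpha<2$.

The only monomial left is $(1,1,1)$. It contributes $96c_2(f)^3\rho(r)I(r)$, where $I(r)=\sum'_{j\leq r/2}\rho(j)\rho(r-j)$. If $\alpha<1$, Riemann sums give
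\[
r^{2\alpha-1}I(r)\to c_\rho^2\int_0^{1/2}t^{-\alpha}(1-t)^{-\alpha}dt=c_\rho^2J_\alpha/2.
\]
If $1<\alpha<2$, we write instead
\begin{align*}
I(r)-\rho(r)\sideset{}{'}\sum_{j\geq0}\rho(j)&=\sum_{1\leq j\leq r/2}\rho(j)\big(\rho(r-j)-\rho(r)\big)-\rho(r)\sum_{j>r/2}\rho(j)\\
&=c_\rho^2r^{1-2\alpha}\left(\int_0^{1/2}t^{-\alpha}\big((1-t)^{-\alpha}-1\big)dt+\frac{2^{\alpha-1}}{1-\alpha}+o(1)\right).
\end{align*}
Here the remainders in (R) contribute $O(r^{-\alpha-1})=o(r^{1-2\alpha})$. The constant in parentheses is meromorphic on $\{\operatorname{Re}\alpha<2\}$ and equals $J_\alpha/2$ for $\alpha<1$. It therefore equals $J_\alpha/2$ for $1<\alpha<2$ as well.

In both cases, for some constant $D$,
\[
K_3(f;r)=D\rho(r)^2+\big(48c_2(f)^3c_\rho^3J_\alpha+o(1)\big)r^{1-3\alpha}.
\]
If $\alpha<1$, the first term is absorbed in the error. If $\alpha>1$, then $D=d_3(f)$. We conclude with (\ref{diam2}), because $-\sum_r\min(r,n)r^{1-3\alpha}$ for $\alpha<1$, and $\sum_{r>n}(r-n)r^{1-3\alpha}$ for $\alpha>1$, are both equivalent to $n^{3-3\alpha}/((3\alpha-2)(3\alpha-3))$.
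\end{proof}

\subsection{From cumulants to total variation}

The next statement is an Edgeworth expansion of the kind proved in \cite{MPS,Man}. We give a direct proof of the form we need, by the method of cumulants \cite{SS}.

\begin{proposition}\label{edgeworth}
Let $f$ be a non-constant even polynomial, let $M\geq3$, and put $\varepsilon_n=\max_{3\leq m\leq M}|\kappa_m(F_{f,n})|$. Then
\[
\Delta_n(f)=\frac12E\bigg|\sum_{m=3}^M\frac{\kappa_m(F_{f,n})}{m!}H_m(N)\bigg|+o\big(\varepsilon_n+n^{-(M-2)/7}\big).
\]
The main term lies between $c_M\varepsilon_n$ and $C_M\varepsilon_n$, for positive constants depending only on $M$.
\end{proposition}

\begin{proof}
The expansion is proved in Section \ref{proofedgeworth}. The last assertion is the equivalence of norms in finite dimension.
\end{proof}

\section{Optimizing the rate of convergence\label{optimizing}}

\subsection{Cancelling the leading coefficients}

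Let $\mathcal L$ be the set of available forms. Thus $\mathcal L=\{a\}$ if $\alpha<1$. If $\alpha>1$, then $\mathcal L=\{a,b,d\}$ when (R) holds and $\mathcal L=\{a,b\}$ otherwise.

\begin{theorem}\label{cancel}
Let $M\geq3$ satisfy $M(1-\alpha)<1$. There exists $f\in\mathcal P$ such that $L_m(f)=0$ for all $L\in\mathcal L$ and all $3\leq m\leq M$.
\end{theorem}

\begin{proof}
If the $Z_k$ are independent, then $b$ vanishes identically and we remove it from $\mathcal L$. Let $\mathbb B$ be the closed Euclidean unit ball of vectors $y=(y_{L,m})$ indexed by $L\in\mathcal L$ and $3\leq m\leq M$.

\emph{Step 1: a triangular system.} For $r\geq1$ and $k$ even and positive, $K(H_k,H_k;r)=2\,k!\,\rho(r)^k$, while $K(H_2,H_4;r)=0$. Take first $\phi=H_2$, $\psi=H_4$ and $v_1=\phi+\psi$. Then $c_2(v_1)\neq0$. If $b\in\mathcal L$, then $b(v_1,\psi)=48\sum_{r\geq1}r\rho(r)^4\neq0$. If $d\in\mathcal L$, then $d(v_1,\phi)=4$ and $d(v_1,\psi)=0$, so the matrix
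\[
\begin{pmatrix}b(v_1,\phi)&b(v_1,\psi)\\ d(v_1,\phi)&d(v_1,\psi)\end{pmatrix}
\]
is invertible. These conditions are open in $L^2(\gamma)$. By truncating and recentering, we may therefore keep them while making $\phi$ and $\psi$ bounded, Lipschitz, even and centered.

Put $v_j=s_j+t_j\phi+t_j'\psi$ for $2\leq j\leq M$, with real parameters $s_j,t_j,t_j'$. For $m\geq3$, summing over the partitions of $\{1,\dots,m\}$, define
\[
L_m[v]:=\sum_\pi L\big(v_{|B|},\,B\in\pi\big)=L(v_m)+mL(v_1,v_{m-1})+(\text{terms in }v_1,\dots,v_{m-2}).
\]
Here $a(v_m)=s_m$ and $b(v_m)=d(v_m)=0$.

Given $y\in\mathbb B$, we solve the equations $L_m[v]=y_{L,m}$ for $m=3,\dots,M$ in turn. At stage $m$, we use $(t_{m-1},t'_{m-1})$ to solve the equations for $b$ and $d$, or $t'_{m-1}$ alone if $\mathcal L=\{a,b\}$. We then use $s_m$ to solve the equation for $a$. Unused parameters are set to zero. This gives functions $v_j^y$, whose parameters are polynomials in $y$, with $v_1^y=v_1$ and
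\begin{equation}
L_m[v^y]=y_{L,m}.\label{solved}
\end{equation}

\emph{Step 2: a randomized statistic.} Let $z_0,\dots,z_M$ be the nodes of the Gauss-Hermite quadrature. Its weights are positive, and they define a law whose first $M$ cumulants are $(0,1,0,\dots,0)$. By Vandermonde inversion, every nearby vector of cumulants is realized by positive weights on the same nodes, and these weights are polynomials in the cumulants.

We can thus fix $\epsilon>0$ such that, for all $y\in\mathbb B$ and $x\in\mathbb R$, there is a law $\sum_kp_k(y,x)\delta_{z_k}$ with cumulants
\[
\tilde v_j^y(x)=\epsilon^jv_j^y(x)+\mathbf 1_{\{j=2\}},\qquad 1\leq j\leq M.
\]
The $p_k$ are continuous. They are even and Lipschitz in $x$, uniformly in $y$. For $u\in[0,1)$, set $g(y,x,u)=z_k$ when $\sum_{l<k}p_l(y,x)\leq u<\sum_{l\leq k}p_l(y,x)$.

Let $Y_i=g(y,Z_i,U_i)$, where the $U_i$ are i.i.d.\ uniform on $[0,1)$ and independent of $Z$. Given $Z$, the $Y_i$ are independent with cumulants $\tilde v_j^y(Z_i)$. Brillinger's formula gives
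\begin{equation}
\sum_{\min x=0,\ \max x=r}\kappa(Y_{x_1},\dots,Y_{x_m})=\sum_\pi K\big(\tilde v^y_{|B|},\,B\in\pi;\,r\big).\label{random}
\end{equation}
The coefficients $a$, $b$, $d$ of this sequence in $r$ are therefore $L_m[\tilde v^y]$. For $m\geq3$, a block of size two is never the only block of $\pi$, so the constant added to $\tilde v_2^y$ has no effect. By (\ref{solved}), we get $L_m[\tilde v^y]=\epsilon^my_{L,m}$.

\emph{Step 3: removing the randomization.} Writing $\{\cdot\}$ for the fractional part, define the even and uniformly bounded functions
\[
f_{y,\omega}(x)=g(y,x,\{\omega|x|\}).
\]
We claim that, as $\omega\to\infty$, uniformly in $y\in\mathbb B$,
\begin{equation}
L_m(f_{y,\omega})\to\epsilon^my_{L,m},\qquad c_2(f_{y,\omega})\to\epsilon\,c_2(v_1)\neq0.\label{derandom}
\end{equation}
By compactness it suffices to consider sequences $y_l\to y$ and $\omega_l\to\infty$.

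Let $V\subset\mathbb Z$ be finite. By (S), the vector $(Z_i)_{i\in V}$ has a density. The Riemann-Lebesgue lemma, applied on each orthant, shows that $(Z_i,\{\omega_l|Z_i|\})_{i\in V}$ converges in law to $(Z_i,U_i)_{i\in V}$. The function $g$ is almost surely continuous at $(y,Z_i,U_i)$. Hence $(Z_i,f_{y_l,\omega_l}(Z_i))_{i\in V}$ converges in law to $(Z_i,Y_i)_{i\in V}$.

This gives the limit of $c_2$. It also shows that $K_m(f_{y_l,\omega_l};r)$ converges to (\ref{random}) for each $r$. The limits of $a_m$ and $b_m$ follow by dominated convergence from Proposition \ref{kernel}(1). The limit of $d_m$ follows from Proposition \ref{kernel}(2), by which $K_m(f_{y_l,\omega_l};r)/\rho(r)^2$ converges as $r\to\infty$ uniformly in $l$. This proves (\ref{derandom}).

\emph{Step 4: polynomials and exact cancellation.} Put $\Psi(f)=(\epsilon^{-m}L_m(f))_{L,m}$. Fix $\omega$ so large that, on $\mathbb B$, we have $|\Psi(f_{y,\omega})-y|\leq1/2$ and $c_2(f_{y,\omega})$ is bounded away from zero. We also take $\omega$ larger than the Lipschitz constants of the thresholds $\sum_{l\leq k}p_l(y,\cdot)$.

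For each $y$, the quantity $\{\omega|x|\}$ then meets a threshold at only countably many $x$. So $y\mapsto f_{y,\omega}$ is continuous from $\mathbb B$ to $L^M(\gamma)$. Cover its compact image by finitely many open balls of radius $\delta$ centered at even polynomials $P_i$, and set
\[
f_y=\frac{\sum_i\chi_i(y)P_i}{\sum_i\chi_i(y)},\qquad\chi_i(y)=\big(\delta-\|f_{y,\omega}-P_i\|_M\big)_+.
\]
Each $f_y$ is an even polynomial within $\delta$ of $f_{y,\omega}$, and it depends continuously on $y$.

The maps $\Psi$ and $c_2$ are uniformly continuous on bounded sets of even functions in $L^M(\gamma)$. For small $\delta$ we therefore have $f_y\in\mathcal P$ and $|\Psi(f_y)-y|\leq1$ on $\mathbb B$. By Brouwer's theorem, the map $y\mapsto y-\Psi(f_y)$ has a fixed point in $\mathbb B$. At that point $\Psi(f_y)=0$.
\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{optimal}
Assume (R), and let
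\[
\Lambda_\rho=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\frac{|A_\rho|}{u_{H_2}^{3/2}},
\]
which is positive unless $\alpha=3/2$.

(1) There exists $f\in\mathcal P$ such that $n^{3\alpha-3/2}\Delta_n(f)\to\Lambda_\rho\eff(f)^{3/2}$.

(2) There is an absolute constant $c>0$ such that every $f\in\mathcal P$ satisfies
\[
\liminf_{n\to\infty}\,n^{3\alpha-3/2}\Delta_n(f)\geq c\,\Lambda_\rho\eff(f)^{3/2}.
\]
\end{theorem}

\begin{proof}
We use Proposition \ref{edgeworth} with $M=34$, so that $(M-2)/7>9/2>3\alpha-3/2$.

(1) By Theorem \ref{cancel}, choose $f\in\mathcal P$ with $L_m(f)=0$ for all $L\in\mathcal L$ and all $3\leq m\leq34$ such that $m(1-\alpha)<1$. This includes $m=3$. By Corollary \ref{expansion}, for $4\leq m\leq34$ the cumulant $\kappa_m(F_{f,n})$ is $O(n^{m(1/2-\alpha)}\log n)$ if $\alpha<1$, and $O(n^{3-3\alpha-m/2})$ if $\alpha>1$. Both are $o(n^{3/2-3\alpha})$. By Proposition \ref{third},
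\begin{equation}
n^{3\alpha-3/2}|\kappa_3(F_{f,n})|\to\frac{|A_\rho|\,|c_2(f)|^3}{u_f^{3/2}}=|A_\rho|\Big(\frac{\eff(f)}{u_{H_2}}\Big)^{3/2}.\label{limit3}
\end{equation}
It remains to note that $E|H_3(N)|=(2+8e^{-3/2})/\sqrt{2\pi}$.

(2) In Proposition \ref{third}, the terms preceding the last one have distinct orders of magnitude, all larger than $n^{3-3\alpha}$. If one of their coefficients is non-zero, the left side of (\ref{limit3}) tends to infinity. Otherwise (\ref{limit3}) holds. In either case the lower bound in Proposition \ref{edgeworth} gives the result.
\end{proof}

Without (R) we still obtain an upper bound, and it improves indefinitely as the memory gets shorter.

\begin{theorem}\label{short}
(1) If $\alpha>1$, there exists $f\in\mathcal P$ with $\Delta_n(f)=O(n^{1/2-2\alpha})$.

(2) Let $Z$ be any centered stationary Gaussian sequence with unit variance and exponentially decaying covariance. For every $A>0$ there exists $f\in\mathcal P$ with $\Delta_n(f)=O(n^{-A})$.
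\end{theorem}

\begin{proof}
(1) Apply Theorem \ref{cancel} with $(M-2)/7\geq2\alpha$. By Corollary \ref{expansion}, $\kappa_m(F_{f,n})=O(n^{2-2\alpha-m/2})$ for $3\leq m\leq M$. Now use Proposition \ref{edgeworth}.

(2) Condition (D) holds for every $\alpha$. The function $\hat\rho$ is even, non-negative, real analytic and not identically zero. It thus has finitely many zeros $\lambda_j$ modulo $2\pi$, of even orders $2k_j$. So (S) holds with $\beta(z)$ a small multiple of the real polynomial $\prod_j(z-e^{i\lambda_j})^{k_j}$, and (1) applies.
\end{proof}

\subsection{Speed versus efficiency}

Theorem \ref{cancel} gives no control on $\eff(f)$. We now show that the rate $1/n$ is the point beyond which a fixed loss of efficiency cannot be avoided. Let $h_q=H_q/\sqrt{q!}$.

\begin{theorem}\label{tradeoff}
(1) For every even $q\geq4$ there is $t_q<0$ such that $f_q=h_2+t_qh_q$ satisfies
\[
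\Delta_n(f_q)=O(n^{-1}+n^{3/2-3\alpha}),\qquad1-\eff(f_q)\leq C\sqrt q\,2^{-q},
\]
where $C$ does not depend on $q$.

(2) If $\alpha>3/4$, there is $e_*<1$, depending only on $\rho$, such that every $f\in\mathcal P$ with $\eff(f)>e_*$ satisfies $\liminf_nn\Delta_n(f)>0$.
\end{theorem}

\begin{proof}
For $k\geq1$, the matrix $R_{n,k}=(\rho(i-j)^k)_{0\leq i,j<n}$ is positive semidefinite with trace $n$. Hence $\tr R_{n,k}^m\geq n$ for all $m\geq1$.

(1) The function $t\mapsto a_3(h_2+th_q)$ is a cubic polynomial $\sum_jD_jt^j$. By the diagram formula,
\[
D_3=a_3(h_q)=\binom q{q/2}^{3/2}\lim_n\frac{\tr R_{n,q/2}^3}n\geq\binom q{q/2}^{3/2},
\]
and likewise $D_0=a_3(h_2)>0$. So the cubic has a negative root. Let $t_q$ be the one closest to zero. Since $a_3(f_q)=0$, the rate follows from Corollary \ref{expansion} and Proposition \ref{edgeworth} with $M=9$.

For $q\geq6$, the diagram formula gives $D_1=0$ and
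\[
|D_2|=3\sqrt2\,q\,\Big|\sum_{j,k}\rho(j)\rho(k)\rho(j-k)^{q-1}\Big|\leq3\sqrt2\,q\,\Big(\sum_j\rho(j)^2\Big)^2.
\]
For large $q$ the cubic is therefore negative at $t=-(2D_0)^{1/3}\binom q{q/2}^{-1/2}$. It follows that $1-\eff(f_q)\leq t_q^2\leq C\sqrt q\,2^{-q}$.

(2) After an affine change we may write $f=H_2+g$, with $g$ orthogonal to $1$ and $H_2$. Then
\[
\|g\|_2^2\leq u_g=u_{H_2}\big(\eff(f)^{-1}-1\big)=:\delta^2.
\]
Expand $a_4(H_2+g)$ by multilinearity, and take $p\in(3,4)$ from Proposition \ref{kernel}. That proposition bounds the contribution of $r\geq1$ in terms of $\|g\|_p$. At $r=0$, H\"older's inequality does the same for every term except $Eg(N)^4$, which appears with coefficient $+1$. Thus
\[
a_4(f)\geq a_4(H_2)+\|g\|_4^4-C\big(\|g\|_p+\|g\|_p^4\big).
\]
Since $p<4$, we have $\|g\|_p\leq\delta^\vartheta\|g\|_4^{1-\vartheta}$ for some $\vartheta\in(0,1)$. For $\delta\leq1$, the subtracted term is then at most $C'\delta^\vartheta(1+\|g\|_4^4)$. Moreover $a_4(H_2)=48\lim_nn^{-1}\tr R_{n,1}^4\geq48$.

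So $a_4(f)\geq47$ whenever $\delta\leq1$ and $C'\delta^\vartheta\leq1$, a condition on $\eff(f)$ alone. In that case $n\kappa_4(F_{f,n})\to a_4(f)/u_f^2>0$, and Proposition \ref{edgeworth} with $M=9$ finishes the proof.
\end{proof}

\section{Applications to fractional noise and Ornstein-Uhlenbeck processes\label{applications}}

\subsection{The optimal rate in the fractional scale}

Let $B^H$ be a fractional Brownian motion with $H\neq1/2$. We consider two sequences.

\begin{itemize}
\item \emph{Fractional Gaussian noise}, $Z_k=B^H_{k+1}-B^H_k$. Here $\rho(k)=H(2H-1)k^{2H-2}+O(k^{2H-4})$. The spectral density is a positive multiple of $|1-e^{i\lambda}|^2\sum_j|\lambda+2\pi j|^{-2H-1}$, so (S) holds with $\beta$ a multiple of $1-z$.

\item \emph{The stationary fOU process} $Z^\theta_t=\int_{-\infty}^te^{-\theta(t-s)}dB^H_s$, with $\theta>0$, sampled at the integers and scaled to unit variance. By \cite[Theorem 2.3]{CKM}, $\rho(k)$ has a complete asymptotic expansion in the powers $k^{2H-2j}$, $j\geq1$, with leading coefficient $(2H-1)\theta^{2H-2}/\Gamma(2H)$. The spectral density is a multiple of the periodization of $|\lambda|^{1-2H}/(\theta^2+\lambda^2)$. It is bounded below, so (S) holds with $\beta$ constant.
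\end{itemize}

Theorems \ref{optimal} and \ref{tradeoff} with $\alpha=2-2H$ give the following.

\begin{corollary}\label{fractional}
Let $Z$ be either sequence, with $0<H<2/3$ and $H\neq1/2$.

(1) If $H\neq1/4$, some $f\in\mathcal P$ has $\Delta_n(f)\asymp n^{6H-9/2}$, and every $f\in\mathcal P$ has $\liminf_nn^{9/2-6H}\Delta_n(f)>0$.

(2) If $H=1/4$, some $f\in\mathcal P$ has $\Delta_n(f)=o(n^{-3})$.

(3) The supremum of $\eff(f)$ over all $f\in\mathcal P$ with $\Delta_n(f)=O(n^{6H-9/2})$ equals $1$ if and only if $H\geq7/12$. In that range a quartic polynomial already attains the optimal rate.
\end{corollary}

The same rates hold for the fOU process started at zero, $X_t=Z^\theta_t-e^{-\theta t}Z^\theta_0$, if one discards the first $i_0=\lceil\log^2n\rceil$ observations and keeps the stationary normalization. Indeed, the covariance matrices of $(X_k)$ and $(Z^\theta_k)$, for $i_0\leq k<i_0+n$, differ entrywise by $O(e^{-\theta i_0})$, and the second is bounded below by a fixed multiple of the identity. By Pinsker's inequality the two vectors are within $O(ne^{-\theta i_0})$ in TV, which is smaller than any power of $1/n$.

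\subsection{Finite differences and exponential memory}

Taking $p$ finite differences multiplies the spectral density by $|1-e^{i\lambda}|^{2p}$, which preserves (S). For both sequences, the complete expansion of $\rho$ shows that the new covariance is $O(k^{2H-2-2p})$. This also holds for $H=1/2$. Theorem \ref{short}(1) then applies with $\alpha=2-2H+2p$.

\begin{corollary}\label{diff}
Let $H\in(0,1)$ and let $p\geq1$ be an integer. For the normalized $p$th difference of fGn or of the sampled stationary fOU process, there exists $f\in\mathcal P$ with $\Delta_n(f)=O(n^{4H-7/2-4p})$.
\end{corollary}

Theorem \ref{short}(2) covers the classical Ornstein-Uhlenbeck process and Gaussian ARMA sequences. It also covers the stationary fOU process of the second kind with $H>1/2$, whose covariance decays exponentially \cite{KS}. For these models no power of $n$ is optimal.

\begin{remark}
Our polynomials depend on $\rho$, and the sums are standardized by their exact variance. This is the setting of a test of a specified parameter value, or of a confidence set obtained by inverting such tests. We do not claim that one polynomial works for all $\theta$. The proof of Theorem \ref{cancel} gives no bound on the degree. We have not determined the best rate at $H=1/4$, nor for the differenced sequences of Corollary \ref{diff}.
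\end{remark}

\section{Appendix}

For $x\in\mathbb Z^m$, place the points $x_1,\dots,x_m$ in increasing order, and let $g_1\geq\dots\geq g_{m-1}\geq0$ be the gaps between consecutive points, sorted by size. Put
\[
W(x)=w(g_1)\prod_{j=1}^{m-1}w(g_j).
\]

\begin{lemma}\label{graph}
Cut the points at the $k\geq1$ largest gaps, forming $k+1$ clusters. Let $G$ be a multigraph on the points such that every division of the clusters into two non-empty families is crossed by at least two edges. Then the edge lengths $l_1\geq l_2\geq\cdots$ of $G$ satisfy $l_1\geq g_1$, and $l_{j+1}\geq g_j$ for $1\leq j\leq k$.
\end{lemma}

\begin{proof}
Cutting at the $j$ largest gaps gives $j+1$ groups, each with at least two outgoing edges. So at least $j+1$ edges join distinct groups, and each of them has length at least $g_j$.
\end{proof}

\begin{lemma}\label{holder}
For each $m\geq2$ there is $\tau\in(0,1)$ such that the covariance matrix of $Z$ on any set of at most $m$ sites is at least $\tau I$. If $x_1,\dots,x_m$ are not all equal, then
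\[
E\prod_{j=1}^m|f_j(Z_{x_j})|\leq\prod_{j=1}^m\|f_j\|_{m-\tau}.
\]
\end{lemma}

\begin{proof}
By (S), choose $\tau$ such that $\{\hat\rho<2\tau\}$ has normalized Lebesgue measure at most $1/(2m)$. A unit vector $\xi$ with at most $m$ non-zero entries has $|\hat\xi|^2\leq m$. So at least half of the mass of $|\hat\xi|^2$ lies where $\hat\rho\geq2\tau$, and $\Var\sum_i\xi_iZ_i\geq\tau$.

Let $V=\{x_1,\dots,x_m\}$. For $i\in V$, let $k_i\leq m-1$ be the multiplicity of $i$, and put $F_i=\prod_{j:x_j=i}|f_j|$. By the first part, on $V$ we can write $Z=\sqrt{1-\tau}\,Y+\sqrt\tau\,N'$ in law, where $Y$ is Gaussian with standard marginals and $N'$ is an independent standard Gaussian vector. H\"older's inequality and hypercontractivity give
\[
E\prod_iF_i(Z_i)=E\prod_iT_\tau F_i(Y_i)\leq\prod_i\|F_i\|_{\tau+(1-\tau)m/k_i}\leq\prod_i\prod_{j:x_j=i}\|f_j\|_{\tau k_i+(1-\tau)m}.
\]
The last exponents are at most $m-\tau$.
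\end{proof}

\subsection{Proof of Proposition \ref{kernel}\label{proofkernel}}

Fix $p\in(m-\tau,m)$, and assume by homogeneity that $\|f_j\|_p=1$ for all $j$. Let $x$ be non-constant, let $V$ be its set of sites, and let $\Sigma$ be the covariance matrix of $Z$ on $V$. Write $\kappa(x)$ for the joint cumulant of the $f_j(Z_{x_j})$.

\emph{Step 1: analytic dependence on the covariance.} Let $\Sigma'$ be a complex symmetric matrix whose entries are within $2\eta$ of those of $\Sigma$. Since $\tau I\leq\Sigma\leq mI$, for small $\eta$ the formula for the Gaussian density $\varphi_{\Sigma'}$ is holomorphic in $\Sigma'$ and satisfies
\[
|\varphi_{\Sigma'}(z)|\leq2e^{C\eta|z|^2}\varphi_\Sigma(z),\qquad z\in\mathbb R^V.
\]
By Lemma \ref{holder}, every subproduct of $\prod_jf_j(Z_{x_j})$ has norm at most $1$ in $L^{p/(m-\tau)}$. By H\"older's inequality, its integral against $\varphi_{\Sigma'}$ is bounded and holomorphic in $\Sigma'$, provided $\eta$ is small in terms of $m$, $\tau$ and $p$. The cumulant is a polynomial in these integrals, so it has the same properties. We fix such an $\eta$, with $2m\eta<\tau$.

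\emph{Step 2: expansion in the distant correlations.} Choose $\ell$ such that $|\rho(k)|\leq\eta/2$ for $|k|>\ell$. Call a pair of sites \emph{long} if their distance exceeds $\ell$. Replace the entries of $\Sigma$ at long pairs by complex variables $\zeta_{ij}$ with $|\zeta_{ij}|\leq\eta$, and expand at $\zeta=0$. Cauchy's estimates give
\[
\kappa(x)=\sum_GA_G\,\rho^G,\qquad|A_G|\leq C\eta^{-|G|}.
\]
Here $G$ runs over the multigraphs made of long pairs, $|G|$ is the number of edges, and $\rho^G=\prod_{ij\in G}\rho(i-j)$. The coefficients $A_G$ do not depend on the actual correlations of the long pairs.

Suppose that exactly $k\geq1$ gaps exceed $\ell$, and divide the resulting clusters into two non-empty families. All pairs across this division are long. For real $\zeta$, setting these entries to zero makes the families independent, so the cumulant vanishes. Changing their signs amounts to changing the sign of one family, which leaves the cumulant unchanged because the $f_j$ are even. Thus $A_G\neq0$ forces $G$ to cross every such division a positive even number of times.

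We apply Lemma \ref{graph} to the $k+1$ longest edges, and bound every other factor of $\rho^G$ by $\eta/2$. The remaining gaps are at most $\ell$, so
\begin{equation}
|A_G\,\rho^G|\leq C2^{-|G|}W(x),\qquad\text{and hence}\qquad|\kappa(x)|\leq CW(x).\label{termbound}
\end{equation}
If $k=0$, these bounds hold because $W(x)$ is bounded below.

If $\max x-\min x=r$, then $g_1\geq r/(m-1)$. Therefore $|K(f_1,\dots,f_m;r)|\leq Cw(r)\,w^{*(m-1)}(r)$, with convolution on the non-negative integers. For $j\geq1$, $w^{*j}(r)$ is $O(r^{j(1-\alpha)-1})$ if $\alpha<1$, and $O(r^{-\alpha})$ if $\alpha>1$. This proves (1).

\emph{Step 3: two distant groups.} Assume (R) and $\alpha>1$. It suffices to treat large $r$. By (\ref{termbound}), the configurations with $g_1<3r/4$ contribute at most
\[
Cr^{-2\alpha}\sum_{j>r/4}w^{*(m-2)}(j)\leq Cr^{1-3\alpha}.
\]

Every other configuration consists of a left group starting at $0$ and a right group ending at $r$. Its \emph{shape} $s$ records which indices lie in each group, and their distances to $0$ or $r$ respectively. Let $|s|$ be the sum of the diameters of the two groups. These configurations correspond bijectively to the shapes with $|s|\leq r/4$. The product $W_0(s)=\prod_{j\geq2}w(g_j)$ depends only on $s$, and
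\begin{equation}
W(x)\leq Cr^{-2\alpha}W_0(s),\qquad\sum_{|s|=j}W_0(s)\leq Cw(j).\label{shapes}
\end{equation}
All pairs between the groups are long, so the $A_G$ also depend only on $s$. By (R), each such pair has correlation comparable to $\rho(r)$ and equal to $\rho(r)(1+O((1+|s|)/r))$.

Consider first the graphs with exactly two edges between the groups. Let $D(s)$ be the sum of their terms $A_G\rho^G$, with the factors of these two edges removed. Then $D(s)$ does not depend on $r$. By (\ref{termbound}) and (\ref{shapes}), the absolute values of its terms sum to at most $CW_0(s)$.

Every other graph with $A_G\neq0$ has at least four edges between the groups, so $l_3\geq3r/4$. In the proof of (\ref{termbound}), the third longest edge then contributes $Cr^{-\alpha}$ in place of $Cw(g_2)$, or in place of a constant if $k=1$. This gains a factor $C((1+|s|)/r)^\alpha\leq C(1+|s|)/r$. Altogether,
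\[
\kappa(x)=D(s)\rho(r)^2+O\big(r^{-2\alpha-1}(1+|s|)W_0(s)\big).
\]

Set $d=\sum_sD(s)$, which converges by (\ref{shapes}). Summing over $|s|\leq r/4$, we obtain $d\rho(r)^2$ with an error of at most
\[
Cr^{-2\alpha-1}\sum_{j\leq r/4}(1+j)^{1-\alpha}+Cr^{-2\alpha}\sum_{j>r/4}w(j)\leq Cr^{1-3\alpha},
\]
since $1<\alpha<2$. This proves (2). \qed

\subsection{Proof of Proposition \ref{edgeworth}\label{proofedgeworth}}

Let $q$ be the degree of $f$, and write $\kappa_m=\kappa_m(F_{f,n})$ and $\chi_n(t)=Ee^{itF_{f,n}}$. Constants may depend on $f$, $\rho$ and $M$, but not on $m$ or $n$.

\emph{Step 1: a bound for all cumulants.} In this step we take $w(k)=(1+|k|)^{-2/3}$, which still dominates $\rho$. The diagram formula writes $\kappa(f(Z_{x_1}),\dots,f(Z_{x_m}))$ as a sum of at most $(Cm)^{qm/2}$ terms, with coefficients bounded by $C^m$. Each diagram is connected with even degrees, so each cut has at least two edges. By Lemma \ref{graph} with $k=m-1$, its value is at most $C^mW(x)$. Moreover
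\[
\sum_{x\in\{0,\dots,n-1\}^m}W(x)\leq n\,m!\,m\sum_{g\geq0}w(g)^2\Big(\sum_{0\leq g<n}w(g)\Big)^{m-2}\leq(Cm)^mn^{1+(m-2)/3}.
\]
Since $\Var S_n(f)\geq cn$, we get $|\kappa_m|\leq(Cm)^{qm}n^{-(m-2)/6}$ for all $m\geq3$. In particular, every moment of $F_{f,n}$ is bounded in $n$. With $m_n=2\lceil\log^2n\rceil$ and $n$ large,
\begin{equation}
|\kappa_m|\leq n^{-(m-2)/7},\qquad3\leq m\leq m_n.\label{allcum}
\end{equation}

\emph{Step 2: large frequencies.} We claim that, uniformly over the real polynomials $P$ of degree $q$ with a given leading coefficient $\lambda\neq0$,
\begin{equation}
|Ee^{isP(N)}|\leq(1+s^2)^{-c}.\label{onevar}
\end{equation}
For large $|s|$ this is van der Corput's lemma. For bounded $s$, choose $\zeta$ of modulus one with $1-|Ee^{isP(N)}|=\frac12E|e^{isP(N)}-\zeta|^2$. Taking the $q$th difference of $P$ with step $h$ gives
\[
|e^{is\lambda q!h^q}-1|\leq\sum_{j=0}^q\binom qj|e^{isP(z+jh)}-\zeta|.
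\]
Squaring and integrating over $(z,h)\in[0,1]^2$ yields $1-|Ee^{isP(N)}|\geq c\min(s^2,1)$. This proves (\ref{onevar}).

By (S), we can write $Z_i=Z_i'+\sum_{j=0}^\nu\beta_j\xi_{i-j}$ in law, where the $\xi_k$ are i.i.d.\ standard normal and independent of the Gaussian sequence $Z'$. Condition on everything except the $\xi_k$ with $k\in(\nu+1)\mathbb Z$ and $0\leq k<n-\nu$. These variables affect disjoint blocks of sites.

So $S_n(f)$ becomes a constant plus $\lfloor n/(\nu+1)\rfloor$ independent polynomials of degree $q$. Their common leading coefficient is that of $f$ times $\sum_j\beta_j^q$, which is non-zero because $q$ is even. By (\ref{onevar}) and $\Var S_n(f)\leq u_fn$, for large $n$ we have $|\chi_n(t)|\leq(1+t^2/(u_fn))^{-cn}$. With $T=e^{-2}\sqrt{m_n}$, it follows that
\begin{equation}
\int_{|t|>T}|\chi_n(t)|\,dt\leq Ce^{-c\log^2n}.\label{tail}
\end{equation}

\emph{Step 3: small frequencies.} Consider the entire function
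\[
\Phi(z)=\exp\Big(-\frac{z^2}2+\sum_{m=3}^{m_n}\frac{\kappa_m(iz)^m}{m!}\Big).
\]
By (\ref{allcum}), the sum in the exponent is $o(1)$ on $|z|\leq\sqrt{m_n}$, so $|\Phi|\leq e^{m_n}$ there. The $j$th Taylor coefficient of $\Phi$ is thus at most $e^{m_n}m_n^{-j/2}$ in modulus. For $j\leq m_n$, it equals $i^jE[F_{f,n}^j]/j!$.

Let $t$ be real with $|t|\leq T$. The terms of $\Phi(t)$ of order at least $m_n$ sum to at most $2e^{-m_n}$ in modulus. Since $m_n$ is even, the corresponding Taylor remainder of $\chi_n(t)$ is at most $T^{m_n}E[F_{f,n}^{m_n}]/m_n!\leq e^{-m_n}$. Hence $|\chi_n(t)-\Phi(t)|\leq3e^{-m_n}$. Expanding the exponential and using (\ref{allcum}) again, we get, uniformly on $|t|\leq T$,
\[
\chi_n(t)=e^{-t^2/2}\Big(1+\sum_{m=3}^M\frac{\kappa_m(it)^m}{m!}\Big)+O\Big((\log n)^{2M}\big(\varepsilon_n^2+n^{-(M-1)/7}\big)\Big).
\]

\emph{Step 4: inversion.} By the last estimate, (\ref{tail}) and Fourier inversion, the density of $F_{f,n}$ differs from
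\[
\frac{e^{-z^2/2}}{\sqrt{2\pi}}\Big(1+\sum_{m=3}^M\frac{\kappa_m}{m!}H_m(z)\Big)
\]
by $O\big((\log n)^{2M+1}(\varepsilon_n^2+n^{-(M-1)/7})\big)$, uniformly in $z$. Since $\varepsilon_n\leq n^{-1/7}$, the integral of this error over $|z|\leq n^{1/8}$ is $o(\varepsilon_n+n^{-(M-2)/7})$. Outside that interval both functions have $L^1$ norm smaller than any power of $1/n$, because all moments of $F_{f,n}$ are bounded. The TV distance is half the $L^1$ distance between densities, and the expansion follows. \qed

\begin{thebibliography}{99}

\bibitem{AGLS} M. Ancona, L. Gass, T. Letendre and M. Stecconi. Zeros and critical points of Gaussian fields: cumulants asymptotics and limit theorems. arXiv:2501.10226.

\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin and G. Peccati. Optimal Berry-Esseen rates on the Wiener space: the barrier of third and fourth cumulants. \emph{ALEA} 9 (2012).

\bibitem{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13 (1983).

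\bibitem{Bri} D. R. Brillinger. The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.} 21 (1969).

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Probab.} 8 (2003).

\bibitem{EV} K. Es-Sebaiy and F. G. Viens. Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.

\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KS} T. Kaarakka and P. Salminen. On fractional Ornstein-Uhlenbeck processes. \emph{Commun. Stoch. Anal.} 5 (2011).

\bibitem{Man} P. Mansanarez. Edgeworth expansion on sums of Wiener chaos. arXiv:2611.19528.

\bibitem{MPS} P. Mansanarez, G. Poly and Y. Swan. Edgeworth expansion on Wiener chaos. Preprint, 2025.

\bibitem{NV} L. Neufcourt and F. G. Viens. A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. arXiv:1603.00365.

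\bibitem{NNP} I. Nourdin, D. Nualart and G. Peccati. The Breuer-Major theorem in total variation: improved rates under minimal regularity. arXiv:1907.05230.

\bibitem{NP} I. Nourdin and G. Peccati. The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143 (2015).

\bibitem{NPY} I. Nourdin, G. Peccati and X. Yang. Berry-Esseen bounds in the Breuer-Major CLT and Gebelein's inequality. arXiv:1812.08838.

\bibitem{NZ} D. Nualart and H. Zhou. Total variation estimates in the Breuer-Major theorem. arXiv:1807.09707.

\bibitem{PT} G. Peccati and M. S. Taqqu. \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer, 2011.

\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{SS} L. Saulis and V. A. Statulevi\v{c}ius. \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.

\bibitem{Ste} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

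\bibitem{Taq} M. S. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete} 40 (1977).

\end{thebibliography}

\end{document}
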